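# When local posteriors reveal their shared prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that start from the same prior report posteriors that all contain it, and optimal fusion must divide out the extra copies. We ask when a fusion node that was never told the prior can still do this exactly. For linear Gaussian observations and an arbitrary prior density, we give a necessary and sufficient condition on the dimension $d$ and the local sample sizes. With $n<d$ generic observations per agent, two agents never suffice, three suffice exactly when $3n\le d+1$, and $M\ge4$ suffice exactly when $M(d-n)(d-n+3)>d(d+3)$. For Gaussian priors and isotropic features, a semidefinite program attains this threshold up to logarithmic factors. For non-Gaussian generalized linear models, the number of agents needed drops from order $(d/(d-n))^2$ to order $d/(d-n)$.

## I. Introduction and related works

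In distributed Bayesian inference, $M$ agents update a common prior with private data and send their posteriors to a fusion node. Wu, Imbiriba, Elvira and Closas [1] compared two ways of combining these messages. The conditionally independent likelihoods (CIL) rule is exact but needs the prior. The conditionally independent posteriors (CIP) rule multiplies the messages, and so counts the prior $M$ times. They proved that, for a fixed dataset, the KL and $\chi^2$ divergences between the two rules are nondecreasing in $M$. They also pointed out that the node often lacks the prior.

Existing methods either supply the missing information or hedge against it. The Bayesian committee machine [2] uses a known prior, and the recent scheme in [3] has the agents transmit evidence increments. Ellipsoidal intersection [4] removes a maximal common part of two estimates, while inverse covariance intersection [5] removes a conservative bound on it. Robust forecast aggregation [6] studies the worst-case regret of an uninformed aggregator.

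We ask instead: **for which splits of the data do the local posteriors alone determine the centralized posterior?** An agent with fewer observations than parameters learns nothing in certain directions. The node does not know those directions, but with enough agents only one prior may be consistent with all the messages.

The closest result we know comes from low-rank adaptation. Block et al. [7] proved that a $d\times d$ matrix is determined by three or more generic positive semidefinite perturbations of rank $n$, provided that $n\le d/3$. This applies to the precision matrix of a Gaussian prior. Horwitz et al. [8] gave an empirically successful algorithm for the nonsymmetric version. The linearization of our problem is an affine variant of counting the quadrics through generic linear spaces, which was solved by Carlini, Catalisano and Geramita [9]. From [9] we borrow projection from a common vertex and stratification by rank. Our threshold is also analogous to the Ledermann bound of factor analysis [10].

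Our main contribution is a complete answer for linear Gaussian observations. It covers unequal sample sizes, every rank up to $d-1$, and the boundary cases, and it concerns global uniqueness of the whole prior. We also treat non-Gaussian likelihoods and give an efficient algorithm.

Section II defines the fusion schemes, and Section III specializes them to Gaussian likelihoods. Section IV states the results, Section V evaluates them in examples, and Section VI concludes. The proofs are in the appendices.

## II. Bayesian data fusion schemes

Let $\theta\in\mathbb R^d$ have prior density $p(\theta)$. Each of $M\ge2$ agents holds a dataset $\mathcal D_m$ of $N_m\ge1$ scalar observations. The datasets are independent given $\theta$.

| Notation | Definition |
|---|---|
| $N$ | Total sample size, $\sum_mN_m$ |
| $k_m$ | Number of directions unobserved by agent $m$, $\max(d-N_m,0)$ |
| $(d;k_1,\dots,k_M)$ | The *profile* of the network |
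| $g(k)$ | $k(k+3)/2$, the number of parameters of a Gaussian on $\mathbb R^k$ |

**CIL and CIP fusion rules.** The centralized posterior is given by the CIL rule

$$p(\theta|\mathcal D)\propto p(\theta)^{1-M}\prod_{m=1}^M p(\theta|\mathcal D_m).\tag{1}$$

The CIP rule omits the first factor.

**Blind fusion rules.** A rule is *blind* if it uses only the local posteriors and the numbers $N_m$. It has no access to the prior, the features or the observations. It is *exact* on an instance if it returns (1). An *explanation* of the messages is a prior, together with likelihoods from the model class, that produces them.

## III. Fusion under Gaussian likelihoods

Agent $m$ observes $y_m\sim\mathcal N(F_m\theta,I)$ with $F_m\in\mathbb R^{N_m\times d}$. Any other nonsingular noise covariance is absorbed by whitening. Thus

$$p(\theta|\mathcal D_m)\propto p(\theta)e^{-\ell_m(\theta)/2},\qquad \ell_m(\theta)=\|F_m\theta-y_m\|^2 .$$

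"Almost all data" refers to Lebesgue measure on the pairs $(F_m,y_m)$. Such statements hold with probability one whenever the features have a joint density.

**The space of likelihoods.** Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^d$, modulo constants. Its dimension is $g(d)$. Let $\mathcal V_k$ consist of those $\ell\in\mathcal Q$ that are bounded below and whose minimizers form a $k$-dimensional affine subspace $A(\ell)$. The direction space $K(\ell)$ of $A(\ell)$ is the set of directions along which $\ell$ is invariant.

The set $\mathcal V_k$ is the orbit of $\theta_1^2+\dots+\theta_{d-k}^2$ under the affine group. It is a connected, analytic, semialgebraic manifold. Differentiating a sum of squares gives

$$T_\ell\mathcal V_k=\{q\in\mathcal Q:\ q\text{ is constant on }A(\ell)\},\qquad \operatorname{codim}\mathcal V_k=g(k).\tag{2}$$

The set $\mathcal V_{\ge k}=\bigcup_{j\ge k}\mathcal V_j$ consists of all sums of $d-k$ squares of affine functions, and $\mathcal V_k$ is dense in it.

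The possible values of $\ell_m$ are exactly $\mathcal V_{\ge k_m}$. For $F_m$ of full rank, the map $(F_m,y_m)\mapsto\ell_m\in\mathcal V_{k_m}$ is equivariant, hence a surjective submersion. So "almost all data" is the same as almost every tuple $\boldsymbol\ell=(\ell_m)$ in $\mathcal X=\prod_m\mathcal V_{k_m}$.

**Competing explanations.** Ratios of messages reveal the differences $\ell_i-\ell_j$. Hence every other explanation has the form

$$\ell_m'=\ell_m-q\in\mathcal V_{\ge k_m}\ \text{ for all }m,\qquad p'\propto p\,e^{-q/2},\tag{3}$$

for some $q\in\mathcal Q$. Its centralized posterior is proportional to $p(\theta|\mathcal D)e^{(M-1)q/2}$, which differs from the true one unless $q=0$.

Call $q$ *admissible* for $\boldsymbol\ell$ if the first condition in (3) holds. Call $\boldsymbol\ell$ *rigid* if only $q=0$ is admissible. We distinguish two mutually exclusive properties of a profile.

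- It is **identifiable** if almost every $\boldsymbol\ell\in\mathcal X$ is rigid. Applying (1) to any explanation is then a blind rule that is exact for almost all data and every prior density.
- It is **confusable** if every full-measure subset of $\mathcal X$ contains two tuples that differ by a common $q\ne0$. Then no blind rule is exact for almost all pairs of a Gaussian prior and data.

To justify the last assertion, suppose such a rule exists. By Fubini's theorem, there are tuples $\boldsymbol\ell$ and $\boldsymbol\ell-q$, with $q\neq0$, at each of which it is exact for almost every Gaussian prior. For almost every Gaussian $p$ of sufficiently large precision, it is then exact for both explanations in (3). This is impossible.

## IV. Analysis of blind fusion strategies

We *reduce* a profile by repeating the following step as long as possible:

> If all $k_m<d$, and $k_i+k_j>d$ for some $i\ne j$, subtract one from each of $d$, $k_i$ and $k_j$.

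**Theorem 1.** *Reduce a profile in any order, and let $(d;k_1,\dots,k_M)$ be the result. If some $k_m=d$, the original profile is identifiable. Otherwise, set $\kappa=1$ if $d\ge4$ and at least three of the $k_m$ equal $d/2$, and set $\kappa=0$ if not. The original profile is identifiable if*

$$\sum_{m=1}^M g(k_m)>g(d)+\kappa,\tag{4}$$

*and confusable if (4) fails.*

*Proof.* Appendix A justifies the reduction. Appendices B and C prove the two directions. ∎

**Corollary 1.** *Let every agent hold $n$ observations. Exact blind fusion is possible for almost all data if and only if $n<d$ and either*

- *$M=3$ and $3n\le d+1$, or*
- *$M\ge4$ and $M(d-n)(d-n+3)>d(d+3)$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $M\ge3$, let all $N_m<d$, and let the prior density be positive. Suppose that*

$$\log p(\mathcal D_m|\theta)=\sum_{n=1}^{N_m}\phi_{n,m}(x_{n,m}^\top\theta),$$

*where each $\phi_{n,m}$ is smooth and not a polynomial. Allow as explanations all log-likelihoods that are smooth functions of at most $N_m$ linear forms. For almost all features $x_{n,m}$, the messages determine the prior if and only if $N\le(M-1)d$.*

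*Proof.* See Appendix E. ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the prior be Gaussian with precision $\Lambda_0$, so that the local precisions are $\Lambda_m=\Lambda_0+F_m^\top F_m$. Let the spaces $\ker F_m$ be independent and uniformly distributed, of dimension $1\le k<d$. If $\delta\in(0,1)$ and*

$$M\ge C(d/k)^2\log^3(d/\delta),$$

*then the following holds with probability at least $1-\delta$. For all $\varepsilon\ge0$ and all symmetric $\hat\Lambda_m$ within operator-norm distance $\varepsilon$ of $\Lambda_m$, every solution of*

$$\text{maximize }\operatorname{tr}X\quad\text{subject to}\quad X\preceq\hat\Lambda_m+\varepsilon I\ \text{ for all }m\tag{5}$$

*satisfies $\|X-\Lambda_0\|_F\le18d^2\varepsilon/k$. With exact messages, (5) returns $\Lambda_0$, and a linear system then gives the prior mean.*

*Proof.* See Appendix F. ∎

By Corollary 1, for fixed $M\ge4$ and large $d$, an evenly split dataset can be fused blindly up to the size

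$$N\approx(M-\sqrt M)\,d .$$

So dividing a dataset among more agents, which makes CIP worse [1], is also what makes its error removable.

Theorem 2 covers logistic regression, Poisson regression and Student-$t$ noise. There $\sqrt M$ is replaced by $1$, even though the node does not know the noise law.

The hypothesis of Theorem 3 holds for independent standard normal features. The program (5) does not use the sample sizes. Corollary 1 shows that no rule works with fewer than $(d/k)^2/4$ agents.

## V. Examples

The values below follow from the theorems; no simulation is involved.

### A. Equal splits

For $d=100$, the largest permitted number of observations per agent is as follows.

| $M$ | 3 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Sufficient condition of [7] | 33 | 33 | 33 | 33 | 33 |
| Gaussian likelihoods (exact) | 33 | 50 | 69 | 91 | 97 |
| Likelihoods of Theorem 2 (exact) | 66 | 75 | 90 | 99 | 99 |

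The regression experiment of [1] has $d=6$, about 700 samples and at most 50 agents, so exact blind fusion is impossible there. With 140 agents holding five generic samples each, it is possible.

### B. An unequal split

Let $d=10$, and let three agents hold $2$, $5$ and $5$ observations. A naive count gives $\sum g(k_m)=84$ constraints on $g(10)=65$ unknowns. However,

$$(10;8,5,5)\to(7;5,2,5)\to(4;2,2,2),$$

and (4) reads $15>14+1$, which is false. The profile is confusable. A fourth agent with nine observations raises the left side to $17$ and makes it identifiable.

## VI. Conclusions

For generic linear Gaussian data, the dimension and the local sample sizes decide whether a shared prior can be removed without being disclosed. Theorem 1 settles every case. It follows that withholding a prior need not keep it confidential.

Theorems 1 and 2 assume exact messages and make no claim about computation. Theorem 3 gives efficient recovery, and stability of the precision matrix, for isotropic features. We do not know whether its logarithmic factors are necessary.

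## Appendix A. Proof of Theorem 1: the reduction

If some $k_m=d$, then $\mathcal V_{\ge k_m}=\{0\}$ and every tuple is rigid. It remains to show that both properties pass from the result of one step to the profile before it.

Let the step use agents 1 and 2, and write $\theta=(\bar\theta,\theta_d)$. Let $\mathcal X_0\subset\mathcal X$ consist of the tuples in which $\ell_1$ and $\ell_2$, and no others, are independent of $\theta_d$. Set $\bar\ell_m=\ell_m$ for $m=1,2$. For $m\ge3$, completing the square gives a unique decomposition

$$\ell_m=\bar\ell_m(\bar\theta)+c_m\big(\theta_d-\lambda_m(\bar\theta)\big)^2,\qquad c_m>0,\quad\lambda_m\text{ affine}.$$

Hence $\mathcal X_0\cong\bar{\mathcal X}\times\mathcal W$, where $\bar{\mathcal X}$ belongs to the new profile and $\mathcal W$ parametrizes the $(c_m,\lambda_m)$. A polynomial $q(\bar\theta)$ is admissible for $\boldsymbol\ell$ if and only if it is admissible for $\bar{\boldsymbol\ell}$.

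For almost every tuple in $\mathcal X_0$, every admissible $q$ is independent of $\theta_d$. Indeed, the Hessian of $\ell_1-\ell_2$ generically has kernel $K(\ell_1)\cap K(\ell_2)$, of dimension $k_1+k_2-d$. Since $\ell_1-\ell_2=\ell_1'-\ell_2'$, this kernel contains $K(\ell_1')\cap K(\ell_2')$, whose dimension is at least as large. The two spaces coincide. So $\ell_1'$, and with it $q=\ell_1-\ell_1'$, is independent of $\theta_d$.

Define $\Psi:GL_d^+\times\mathcal X_0\to\mathcal X$ by $\Psi(T,\boldsymbol\ell)=\boldsymbol\ell\circ T$. Its image has full measure, because generically $K(\ell_1)\cap K(\ell_2)$ contains a nonzero vector lying in no other $K(\ell_m)$. The map is analytic and its domain is connected. By Sard's theorem it is a submersion somewhere, hence almost everywhere. Preimages of null sets are therefore null.

Suppose the new profile is identifiable. Then $\Psi(T,\boldsymbol\ell)$ is rigid for almost every $(T,\boldsymbol\ell)$. The nonrigid subset of $\mathcal X$ is semialgebraic, so if it were not null it would contain a nonempty open set. The preimage of that set would be open and nonempty, a contradiction.

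Suppose the new profile is confusable, and fix a null subset of $\mathcal X$. By Fubini's theorem, its preimage has a null slice in $\bar{\mathcal X}$ for some $T$ and some point of $\mathcal W$. Choose two tuples outside that slice that differ by $q\neq0$. Their images avoid the null set and differ by $q\circ T$. ∎

In Appendices B and C we assume that all $k_m<d$ and that $k_i+k_j\le d$ for $i\ne j$. We repeatedly use

$$g(a+b)=g(a)+g(b)+ab.\tag{6}$$

## Appendix B. Proof of Theorem 1: sufficiency

We assume that the nonrigid tuples have positive measure and show that (4) fails.

**Step 1: the codimension for one agent.** Fix $q\ne0$. Let $S$ be the space of directions along which $q$ is invariant. Put $u=\dim S$ and $\sigma=d-u\ge1$, and regard $q$ as a function on $\mathbb R^d/S\cong\mathbb R^\sigma$.

Suppose $\ell\in\mathcal V_k$ and $\ell-q\in\mathcal V_{\ge k}$. Put $a=\dim(K(\ell)\cap S)$ and $\tau=k-a$. Prescribing $a$ says that the projection $K(\ell)\to\mathbb R^\sigma$ has rank $\tau$. This condition has codimension $a(\sigma-\tau)$ in $\mathcal V_k$.

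Minimizing $\ell$ along $S$ gives a polynomial $\bar\ell\in\mathcal V_\tau$ on $\mathbb R^\sigma$. By affine equivariance, all fibres of $\ell\mapsto\bar\ell$ have the same dimension. Since $K(\ell-q)\cap S=K(\ell)\cap S$, we have $\bar\ell-q\in\mathcal V_{\tau'}$ for some $\tau'\ge\tau$.

The flats $A=A(\bar\ell)$ and $A'=A(\bar\ell-q)$ have no common direction, because $q$ would be invariant along it. This has three consequences.

1. We have $2\tau\le\sigma$.
2. If $2\tau=\sigma$, the two flats are complementary and meet in one point. This is the unique critical point of $q$ on $\mathbb R^\sigma$.
3. Every affine function on $A$ extends to one that is constant on $A'$, and vice versa. So the restrictions of a quadratic to $A$ and $A'$ can be prescribed independently modulo constants. By (2), the manifolds $\mathcal V_\tau$ and $q+\mathcal V_{\tau'}$ meet transversally.

Thus, for given $q$ and $a$, the possible $\ell$ have codimension at least $a(\sigma-\tau)+g(\tau)$ in $\mathcal V_k$.

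**Step 2: three parameter counts.** Some fixed values of $u,a_1,\dots,a_M$ occur for a set of tuples of full dimension. Put

$$e_m=\sigma-2\tau_m\ge0,\qquad Z=\{m:e_m=0\},\qquad z=|Z|.$$

If a semialgebraic family of sets of codimension at least $c$ covers a set of full dimension, then the family has at least $c$ parameters [11]. We apply this three times. The parameters are first $S$, then $S$ and the critical point (when $z\ge1$), and finally $S$ and $q$. With $\Gamma=\sum_m a_m(\sigma-\tau_m)$, we obtain

$$\Gamma\le u\sigma,\qquad \Gamma+\frac{z\sigma}2\le u\sigma+\sigma,\qquad \Gamma+\sum_m g(\tau_m)\le u\sigma+g(\sigma).\tag{7}$$

Note that $\Gamma\ge\frac\sigma2\sum a_m$. The third inequality and (6) give

$$\sum_m g(k_m)-g(d)\le W-g(u),\qquad W:=\tfrac12\sum_m a_m(a_m+3-2e_m).$$

It remains to prove $W\le g(u)+\kappa$. We know that $a_m\le u$, and the condition $k_i+k_j\le d$ reads

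$$a_i+a_j\le u+(e_i+e_j)/2.\tag{8}$$

**Step 3: odd $\sigma$.** Here all $e_m\ge1$, and (7) gives $\sum a_m\le2u$. Put $\omega_m=a_m+3-2e_m$. Then $\omega_m\le u+1$, and (8) gives $\omega_i+\omega_j\le u+3$ for $i\neq j$.

Let $\omega_1$ be the largest. If $\omega_1\le(u+3)/2$, then $2W\le u(u+3)$. Otherwise

$$2W\le a_1\omega_1+(2u-a_1)(u+3-\omega_1)\le u(u+3),$$

because the middle expression increases with $a_1$ and $a_1\le u$.

**Step 4: even $\sigma$.** We first claim that

$$\sum_m a_m+z+(z-3)_+\le2u+2.\tag{9}$$

For $z\le3$ this follows from the first two inequalities in (7). For $z\ge4$, put $\tau=\sigma/2\ge1$. The third inequality then gives

$$\sum_m a_m\le2u+2\tau+3-\frac{z(\tau+3)}2\le2u+5-2z,$$

which is (9).

Put $b_m=a_m-e_m/2=k_m-\sigma/2$. By (8), $b_i+b_j\le u$. There are three kinds of index.

- An index in $Z$ has $a_m=b_m$ and contributes $b_m(b_m+3)$ to $2W$.
- An index outside $Z$ with $b_m\le0$ contributes at most zero. We discard it.
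- Any other index has $f:=e_m/2-1\ge0$ and $a_m\ge b_m+1$. It contributes $(b_m+1+f)(b_m-3f)\le b_m(b_m+1)$.

Relabel the retained indices so that $b_1\ge b_2\ge\cdots\ge0$. Define

$$(c_m,v_m)=\begin{cases}\big(b_m+2,\ b_m(b_m+3)\big),&m\le z,\\ \big(b_m+1,\ b_m(b_m+1)\big),&m>z.\end{cases}$$

Then $2W\le\sum v_m$. If at most two indices are retained, (6) gives $W\le g(u)$.

Otherwise put $w=b_3$, $h=u-b_1-b_2\ge0$ and $\gamma=b_1+b_2-2w+2h\ge0$. By (9),

$$0\le\sum_{m\ge4}c_m\le\rho:=w+\gamma-1.$$

For $m\ge4$ we have both $v_m\le c_m(c_m-1)$ and $v_m\le c_m\,w(w+3)/(w+2)$. Therefore

$$V:=\sum_{m\ge4}v_m\le\min\Big\{\rho(\rho-1),\ \rho\,\frac{w(w+3)}{w+2}\Big\}.$$

On the other hand, $b_1b_2\ge w(b_1+b_2-w)$ and $h(b_1+b_2)\ge2hw$. With (6), these give

$$U:=2\big[g(u)-g(b_1)-g(b_2)-g(w)\big]\ge w(w+2\gamma-3).$$

We have $2(W-g(u))\le V-U$. The two bounds on $V$ yield, respectively,

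$$V-U\le(\gamma-1)(\gamma-2),\qquad V-U\le-\frac{w(w+1)(\gamma-3)}{w+2}.$$

So $W\le g(u)$ whenever $\gamma\ge1$.

If $\gamma=0$, then $W\le g(u)+1$ and $b_1=b_2=b_3=u/2$. Hence three of the $k_m$ equal $d/2$. Moreover, $\rho\ge0$ forces $u\ge2$, so $d\ge4$. Thus $\kappa=1$, as required. ∎

## Appendix C. Proof of Theorem 1: necessity

Assume that (4) fails, and order the agents so that $k_1\ge k_2\ge\cdots$. Define

$$\Phi(\boldsymbol\ell)=(\ell_m-\ell_1)_{m\ge2}\in\mathcal Q^{M-1}.$$

By (2), the kernel of $d\Phi$ on $\mathcal X$ consists of the $q$ that are constant on every $A(\ell_m)$. Call $\boldsymbol\ell$ *regular* if this kernel is zero. Regularity depends only on the flats $A(\ell_m)$.

Suppose no tuple is regular. By the constant rank theorem, some open subset of $\mathcal X$ is foliated by fibres of $\Phi$ of positive dimension. Fubini's theorem then shows that the profile is confusable. We may therefore assume that regular tuples exist. By analyticity, they form a dense open set.

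**Step 1: $\Phi$ is generically a local diffeomorphism.** If $\kappa=0$, put $\mathcal X^\circ=\mathcal X$ and $\mathcal Y=\mathcal Q^{M-1}$.

If $\kappa=1$, let $\mathcal X^\circ$ be the dense open set on which the first three flats meet pairwise in three distinct points $p_{12},p_{13},p_{23}$. Normalize $\min\ell_i=0$. Then $\ell_i-\ell_j$ has a nondegenerate critical point at $p_{ij}$, with value zero. Writing $\operatorname{cv}$ for the critical value, the image $(f_m)_{m\ge2}=\Phi(\boldsymbol\ell)$ satisfies

$$\operatorname{cv}(f_2)-\operatorname{cv}(f_3)+\operatorname{cv}(f_3-f_2)=0.\tag{10}$$

The left side does not depend on additive constants. Its derivative with respect to $f_2$ is $q\mapsto q(p_{12})-q(p_{23})$, which is nonzero. So (10) defines a smooth hypersurface $\mathcal Y$ in the open set where the three critical points are nondegenerate and distinct.

In both cases $\Phi(\mathcal X^\circ)\subset\mathcal Y$, and

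$$\dim\mathcal X-\dim\mathcal Y=g(d)+\kappa-\sum_m g(k_m)\ge0.$$

Since regular tuples exist, equality holds:

$$\sum_m g(k_m)=g(d)+\kappa.\tag{11}$$

Hence $\Phi$ is a local diffeomorphism into $\mathcal Y$ at every regular point of $\mathcal X^\circ$.

**Step 2: one regular nonrigid tuple in $\mathcal X^\circ$ is enough.** Let $\boldsymbol\ell$ be such a tuple, and let $\boldsymbol\ell'=\boldsymbol\ell-q$ be an alternative. A small neighbourhood $O$ of $\boldsymbol\ell$, whose closure avoids $\boldsymbol\ell'$, maps diffeomorphically onto an open subset of $\mathcal Y$.

Regular points of $\mathcal X^\circ$ accumulate at $\boldsymbol\ell'$, and those close enough to it map into $\Phi(O)$. So two disjoint open subsets of $\mathcal X$ map diffeomorphically onto the same set. This implies confusability.

To construct such a tuple, fix the flats $A_m$ of any regular point of $\mathcal X^\circ$. Let $H_m\subset\mathbb R^{d+1}$ be the span of $A_m\times\{1\}$, which has dimension $k_m+1$.

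**Step 3: a projection.** We find $s\ge1$ and a subspace $R\subset\mathbb R^{d+1}$ of codimension $2s$ such that every $H_m$ has image of dimension at most $s$ in $\mathbb R^{d+1}/R$.

*Case $2k_1<d$.* Take $s=k_1+1$ and any $R$ of codimension $2s$.

*Case $\kappa=1$.* Write $d=2k$ and take $s=k-1$. The points $p_{ij}$ are not collinear, since $p_{23}\notin A_1$. Let $R$ be the span of the three vectors $(p_{ij},1)$. Each of $H_1,H_2,H_3$ meets $R$ in dimension at least two. For $m\ge4$, (11) gives $g(k_m)\le(k-1)(k-2)/2<g(k-1)$, so $k_m+1\le s$.

*Case $2k_1\ge d$ and $\kappa=0$.* Take $s=d-k_1$ and put $h=d-2s\ge0$. All $m\ge2$ have $k_m\le s$. Let $j$ of them have $k_m=s$. By (11), $j\,g(s)\le g(d)-g(d-s)$, that is,

$$j\le3+\frac{2h-6}{s+3}.$$

Since $j$ is an integer, this gives $j\le h+1$ when $h\ge1$, and also when $d=2$. When $h=0$ and $d\ge4$, the bound $j\le1$ follows from $\kappa=0$.

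Each of these $j$ spaces $H_m$ meets $H_1$ nontrivially. Choose $R\subset H_1$ of dimension $h+1$ containing a nonzero vector from each intersection.

**Step 4: the construction.** Choose linear coordinates $(x,y)\in\mathbb R^s\times\mathbb R^s$ on the quotient such that $x$ is injective on the image of every $H_m$. For large $\lambda$, the form

$$G=\|y\|^2-\lambda\|x\|^2$$

is negative definite on all these images. Regard $G$ as a form on $\mathbb R^{d+1}$ with radical $R$.

Fix $m$ and write $H_m=(H_m\cap R)\oplus P_-$. Then $G$ is negative definite on $P_-$, and $\dim P_-\le s$. The $G$-orthogonal complement of $P_-$ still has $s$ positive squares. It therefore contains a positive definite subspace $P_+$ with $\dim P_+=\dim P_-$. Complete these to a $G$-orthogonal decomposition

$$\mathbb R^{d+1}=(H_m\cap R)\oplus P_-\oplus P_+\oplus P_0 .$$

Let $J_m$ be the block diagonal form that is zero on the first two summands, equals $G$ on $P_+$, and is a large positive definite form on $P_0$. Then $J_m\succeq0$ has kernel $H_m$. Also, $J_m-G\succeq0$ has kernel $(H_m\cap R)\oplus P_+$, of the same dimension.

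Put $\ell_m(\theta)=J_m(\theta,1)$ and $q(\theta)=G(\theta,1)$. Then $A(\ell_m)=A_m$, so the tuple is regular and lies in $\mathcal X^\circ$. Each $\ell_m-q$ is a sum of $d-k_m$ squares of affine functions, so $q$ is admissible. It is nonconstant because $G$ has rank at least two. ∎

## Appendix D. Proof of Corollary 1

If $n\ge d$, then all $k_m=0$ and (4) fails. So let $k=d-n\ge1$.

**Two agents.** The reduction preserves $d-k_m>0$ and ends with $k_1+k_2\le d$. By (6), condition (4) fails.

**Three agents.** If $2n>d$, then $3g(k)<g(2k+1)\le g(d)$, so (4) fails. If $2n=d$, then $3g(n)-g(2n)=n(3-n)/2$, which exceeds $\kappa$ only for $n=1$. If $2n<d$ and $n=1$, one step produces $k_3=d$. All these outcomes agree with the criterion $3n\le d+1$.

If $2n<d$ and $n\ge2$, steps on the pairs $12$, $13$, $23$ replace $(d,n)$ by $(d-3,n-1)$. This preserves $3n-d$, and induction applies.

**At least four agents.** If $2n>d$, the criterion is exactly (4). If $2n\le d$, the stated inequality always holds, so we must prove identifiability.

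For $2n=d$, we have $Mg(k)-g(2k)\ge3k>\kappa$. For $2n<d$, use only four agents. When $n\ge2$, steps on the pairs $12$ and $34$ replace $(d,n)$ by $(d-2,n-1)$ and preserve $d-2n$. When $n=1$, one more step produces $k_3=d$. ∎

## Appendix E. Proof of Theorem 2

We use the differencing argument behind the Darmois–Skitovich theorem [12]. Assume that any $d$ or fewer features are linearly independent, which holds almost everywhere.

Let $f_m$ be the true log-likelihoods, and let $U_m$ be the span of the features of agent $m$. In another explanation, the log-likelihoods are $f_m-q$ up to constants, for a single smooth function $q$. Each $f_m-q$ is invariant along $(U_m')^\perp$ for some space $U_m'$ of dimension at most $N_m$.

Take $i\ne j$, $v\perp U_i'$ and $w\perp U_j'$. Then $\partial_v\partial_w(f_i-f_j)=0$, that is,

$$\sum_x\pm(x^\top v)(x^\top w)\,\phi_x''(x^\top\theta)=0,$$

where $x$ runs over the features of both agents. Fix one feature $x$. For each other feature, differentiate in a direction orthogonal to it but not to $x$. Only the term of $x$ survives. No derivative of $\phi_x$ vanishes identically, so $(x^\top v)(x^\top w)=0$. As $v$ and $w$ are arbitrary, $x\in U_i'\cup U_j'$.

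Thus a feature of agent $i$ lies either in $U_i'$ or in all the other $M-1\ge2$ spaces. Since $N_m<d$, the space $U_m'$ contains at most $N_m$ features, so there are at most $N$ incidences in total. Every feature must therefore lie in its own agent's space. Hence $U_m'=U_m$, and $q$ is invariant along $\sum_mU_m^\perp$.

If $Md-N\ge d$, this sum is generically $\mathbb R^d$, and $q$ is constant. Otherwise some $\xi\ne0$ lies in every $U_m$. Multiplying the prior by $e^{\sin(\xi^\top\theta)}$ and dividing each likelihood by it gives a second explanation. ∎

## Appendix F. Proof of Theorem 3

We build a dual certificate by the golfing scheme of Gross [13]. For $k=1$, such a certificate is a scaling of a random frame, a topic studied in [14].

Put $L=d/k$, and let $\Pi_m$ be the orthogonal projection onto $\ker F_m$. We show that, with probability at least $1-\delta$, every symmetric $\Delta$ satisfies

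$$\Pi_m\Delta\Pi_m\preceq0\ \text{ for all }m\quad\Longrightarrow\quad\operatorname{tr}\Delta\le-\frac{\|\Delta\|_F}{8L}.\tag{12}$$

**Tools.** We use two inequalities for independent symmetric $D\times D$ random matrices $X_i$ [15].

- *Bernstein.* If $\mathbb EX_i=0$, $\|X_i\|\le L$ and $\|\sum\mathbb EX_i^2\|\le v$, then $\Pr(\|\sum X_i\|\ge x)\le2D\exp(-x^2/(2v+2Lx/3))$.
- *Chernoff.* If $0\preceq X_i\preceq I$ and $\sum\mathbb EX_i\succeq\mu I$, then $\sum X_i\succeq\mu I/2$ except with probability at most $De^{-\mu/8}$.

By rotation invariance, $\mathbb E\Pi=I/L$, and $\mathbb E[\Pi R\Pi]=\alpha R$ for all traceless symmetric $R$. The map $R\mapsto\Pi R\Pi$ on symmetric matrices is an orthogonal projection of rank $k(k+1)/2$. Taking its trace gives

$$\alpha=\frac{k(dk+d-2)}{d(d-1)(d+2)}\ge L^{-2}.$$

For traceless $R$, the function $x\mapsto x^\top Rx$ on the unit sphere has mean zero and is $2\|R\|$-Lipschitz. Concentration on the sphere gives $\Pr(|x^\top Rx|>s\|R\|)\le2e^{-cds^2}$ [16]. Apply this to a $1/4$-net, of size at most $9^k$, of the unit sphere of a randomly rotated $k$-dimensional space. For an absolute constant $C_0\ge1$ and all $t\ge1$, we get

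$$\Pr\big(\|\Pi R\Pi\|>C_0\sqrt{t/L}\,\|R\|\big)\le e^{-t}.\tag{13}$$

**Parameters.** Set

$$t=C_1\log(d/\delta),\quad \eta=\frac1{16C_0\sqrt{Lt}},\quad B=\Big\lceil\frac{33Lt}{\eta^2}\Big\rceil,\quad J=\lceil\log_2(16d^{3/2})\rceil .$$

Choose the absolute constant $C_1$ so that $t\ge1$, $L^2e^{-t}\le\eta/4$ and $(2dJ+d^2)e^{-t}\le\delta$. For large $C$, the agents contain $J$ disjoint batches of size $B$.

**The certificate.** Start with $E_0=0$. Suppose that $E_{j-1}$ depends only on earlier batches and that $\|E_{j-1}\|\le\eta$. Write $E_{j-1}=\beta I+R$ with $R$ traceless, so that $|\beta|\le\eta$ and $\|R\|\le2\eta$. For $m$ in batch $j$, put

$$Y_m=L(\tfrac12+\beta)\Pi_m+\alpha^{-1}\Pi_mR\Pi_m .$$

Its conditional mean is $I/2+E_{j-1}$, and $\|Y_m\|\le L^2$. Outside the event in (13), the second term has norm at most $L/8$, so $0\preceq Y_m\preceq L\Pi_m$.

Let $\tilde Y_m$ equal $Y_m$ outside that event and zero on it. This changes the mean by at most $\eta/4$ in norm. Also, $\mathbb E\tilde Y_m^2\preceq L\,\mathbb E\tilde Y_m\preceq LI$.

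Let $S_j$ be the average of the $\tilde Y_m$ over the batch. By Bernstein's inequality, it is within $\eta/4$ of its mean except with probability at most $2de^{-t}$. In that case

$$E_j:=2(I/2+E_{j-1}-S_j)$$

has norm at most $\eta$, and the induction continues. Since $I+E_{j-1}=S_j+\frac12(I+E_j)$, we obtain

$$I=\sum_{j=1}^J2^{1-j}S_j+2^{-J}(I+E_J).\tag{14}$$

**Proof of (12).** In the first batch, $\tilde Y_m=L\Pi_m/2$. Apply the Chernoff bound to the projections $\Delta\mapsto\Pi_m\Delta\Pi_m$. Except with probability at most $d^2e^{-t}$,

$$\frac1B\sum_{m\in\text{batch }1}\|\Pi_m\Delta\Pi_m\|_F^2\ge\frac{\|\Delta\|_F^2}{2L^2}\qquad\text{for all symmetric }\Delta.$$

Let $\Delta\neq0$ satisfy the hypothesis of (12). Then $\operatorname{tr}(S_j\Delta)\le0$ for every $j$. Moreover,

$$-\operatorname{tr}(\Pi_m\Delta)\ge\|\Pi_m\Delta\Pi_m\|_F\ge\frac{\|\Pi_m\Delta\Pi_m\|_F^2}{\|\Delta\|_F},$$

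so $\operatorname{tr}(S_1\Delta)\le-\|\Delta\|_F/(4L)$. The last term of (14) contributes at most $2^{1-J}\sqrt d\,\|\Delta\|_F\le\|\Delta\|_F/(8L)$. This proves (12).

**Recovery.** The matrix $\Lambda_0$ is feasible for (5), and the maximum is attained because the feasible superlevel sets of the trace are compact. For a maximizer $X$, put $\Delta=X-\Lambda_0-2\varepsilon I$. Then $\Delta\preceq F_m^\top F_m$ for all $m$, and $\operatorname{tr}\Delta\ge-2d\varepsilon$. By (12), $\|\Delta\|_F\le16Ld\varepsilon$, which gives the stated bound.

With exact messages, the node now knows $\Lambda_0$, and hence each projection $\Pi_m$ onto $\ker(\Lambda_m-\Lambda_0)$. Let $\mu_0$ be the prior mean and $\mu_m$ the local posterior means. Since $\Lambda_m\mu_m=\Lambda_0\mu_0+F_m^\top y_m$,

$$\Big(\sum_m\Pi_m\Big)\Lambda_0\mu_0=\sum_m\Pi_m\Lambda_m\mu_m .$$

The matrix $\sum_m\Pi_m$ is invertible, because a nonzero null vector $v$ would contradict (12) with $\Delta=vv^\top$. This determines $\mu_0$. ∎

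## References

[1] P. Wu, T. Imbiriba, V. Elvira and P. Closas, "Bayesian data fusion with shared priors," arXiv:2212.07311.

[2] V. Tresp, "A Bayesian committee machine," *Neural Computation*, 2000.

[3] P. Wu, M. Imani, A. Kamara, M. T. Islam, S. F. Ghoreishi and M. Imani, "Exact fusion and coordinated exploration in multi-robot active inference," arXiv:2609.17384.

[4] J. Sijs and M. Lazar, "State fusion with unknown correlation: Ellipsoidal intersection," *Automatica*, 2012.

[5] B. Noack, J. Sijs, M. Reinhardt and U. D. Hanebeck, "Decentralized data fusion with inverse covariance intersection," *Automatica*, 2017.

[6] I. Arieli, Y. Babichenko and R. Smorodinsky, "Robust forecast aggregation," *Proc. Natl. Acad. Sci.*, 2018.

[7] J. L. Block, S. Srinivasan, L. Collins, A. Mokhtari and S. Shakkottai, "Provable meta-learning with low-rank adaptations," arXiv:2410.22264.

[8] E. Horwitz, J. Kahana and Y. Hoshen, "Recovering the pre-fine-tuning weights of generative models," arXiv:2402.10208.

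[9] E. Carlini, M. V. Catalisano and A. V. Geramita, "Subspace arrangements, configurations of linear spaces and the quadrics containing them," arXiv:0909.3802.

[10] P. A. Bekker and J. M. F. ten Berge, "Generic global identification in factor analysis," *Linear Algebra Appl.*, 1997.

[11] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[12] A. M. Kagan, Y. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[13] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[14] X. Chen, G. Kutyniok, K. A. Okoudjou, F. Philipp and R. Wang, "Measures of scalability," arXiv:1406.2137.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
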